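\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rin}{\rho^{\rm in}}
\newcommand{\rout}{\rho^{\rm out}}
\newcommand{\dc}{\delta_{\theta^c}}
\newcommand{\Pc}{P_{\theta^c}}
\newcommand{\dtv}{d_{\rm TV}}

\title{A One-Step Proof of Asymptotic Convergence for Bayesian Composite Risk Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Following Ma, Chen and Xu~\cite{MCX}, we study a discounted stochastic optimal control (SOC) problem, or Markov decision process (MDP), in which costs are evaluated by a Bayesian composite risk (BCR) measure and the posterior is part of the state. Their main theorem says that optimal values and optimal actions converge almost surely to those of the true model. We give a short, self-contained proof. One application of the Bellman equation shows that the least deterministic bound $\ell$ on the limiting error satisfies $\ell\le\gamma\ell$, where $\gamma<1$ is the discount factor. The proof uses no nested risk measures and no convexity, and it shows that the H\"older assumption of the theorem is redundant. Two regularity properties are used in the original proof without being listed among its hypotheses. We state them explicitly and show by examples that the theorem fails if either is omitted.
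\end{abstract}

\section{Introduction}

A decision maker (DM) who does not know the distribution of the noise in a SOC/MDP faces aleatoric uncertainty about the next outcome and epistemic uncertainty about the model. Composite risk measures \cite{QWW} treat the former with an inner risk measure and the latter with an outer one. Extending the Bayesian risk MDP of Lin et al.~\cite{LRZ}, Ma, Chen and Xu~\cite{MCX} nest such measures over time and update the DM's belief $\mu_t$ by Bayes' rule. Their main result \cite[Theorem~2]{MCX} states that the optimal values and actions converge to the true ones when $\mu_t$ concentrates at the true parameter.

Convergence is well understood when the posterior is held fixed inside the Bellman equation. The same error then appears on both sides of the contraction inequality, and one solves for it. Shapiro et al.~\cite{SZLW} argue in this way in the risk-neutral case, and Han et al.~\cite{HHL} obtain a bound of the same type for finite MDPs with coherent inner and outer risk measures. Related consistency results can be found in \cite{MSZ,VW}. When the posterior is a state variable, the error at $\mu_t$ is instead controlled by the errors at all possible successors of $\mu_t$. For a robust model with finitely many states and parameters, Ganguly and K\v{r}et\'insk\'y~\cite{GK} handle this through a Lipschitz condition on the Bayes update.

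The proof in \cite{MCX} bounds the one-step error by means of a H\"older assumption, unrolls the Bellman equation to an arbitrary depth, and uses the same bound at every level of the resulting nested risk measure. The last step needs further justification. From the second level on, the posteriors are generated by arbitrary continuations of the data, and they need not be close to the true parameter. With Gaussian data, for instance, one observation can move the posterior mean arbitrarily far.

In this paper we avoid unrolling altogether. Our contributions are the following.
\begin{itemize}
\item \textbf{Proof}. If the error is eventually below some constant along almost every data sequence, then the conditional probability that the next observation pushes it above that constant tends to zero. The risk measures neglect such rare events, so the Bellman equation improves the constant by the factor $\gamma$. The best constant is therefore zero (Theorem~\ref{thm:main}). Two elementary lemmas suffice, and no result of \cite{MCX} is used.

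\item \textbf{Assumptions}. The H\"older condition \cite[Assumption~5]{MCX} is removed, and with it the need for the sufficient conditions in \cite[Propositions~6 and~7]{MCX}. We also isolate the two properties on which the original proof tacitly relies, one of the outer risk measure and one of the true objective, and show that they cannot be omitted (Examples~\ref{ex:outer} and~\ref{ex:lsc}).
\end{itemize}

The ingredients are classical. Passing to the upper limit in a perturbed contraction is familiar from nonstationary value iteration in adaptive control \cite{HL}. Splitting the parameter space according to total variation distance follows \cite{SZLW}. The origins of the two lemmas are indicated where they are stated. What we add is their combination with a \emph{deterministic} bound on the limiting error, which lets the argument close after one step.

Section~2 contains the two lemmas, and Section~3 describes the model. Section~4 gives the theorem, its proof and the examples. Section~5 concludes.

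\section{Preliminaries}

We first record one fact about risk measures and one about conditional probabilities.

\subsection{Risk measures}

By a \emph{risk measure} we mean a monotone, law invariant map $\rho:L^\infty(0,1)\to\R$ with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$ for $c\in\R$. For a compactly supported law $\nu$ on $\R$ with quantile function $F^{\leftarrow}_\nu$, put $\varrho(\nu):=\rho(F^{\leftarrow}_\nu)$. For a bounded measurable function $Z$ on a space with probability measure $P$, put $\rho_P(Z):=\varrho(P\circ Z^{-1})$. The map $\rho_P$ is monotone and translation invariant, and hence
\begin{equation}\label{eq:nonexp}
|\rho_P(Z)-\rho_P(Z')|\le\sup|Z-Z'|.
\end{equation}
We call $\rho$ \emph{continuous} if $\rho(X_n)\to\rho(X)$ whenever the $X_n$ are uniformly bounded and converge to $X$ almost everywhere. This is the Lebesgue property. By dominated convergence, it follows from continuity on any $L^p$ with $p<\infty$. We write $\dtv(P,P'):=\sup_B|P(B)-P'(B)|$.

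The next lemma says that \eqref{eq:nonexp} survives a small change of measure and a small exceptional event. It rests on the well-known weak continuity of $\varrho$, cf.~\cite{KSZ}.

\begin{lemma}\label{lem:risk}
Let $\rho$ be a continuous risk measure and $K,\varepsilon>0$. There is $\eta>0$ such that, for all probability measures $P,P'$ on a common space, all measurable $Z,Z'$ with values in $[-K,K]$ and all $b\ge0$,
\[
\dtv(P,P')\le\eta\ \text{ and }\ P'(|Z-Z'|>b)\le\eta
\quad\Longrightarrow\quad
|\rho_P(Z)-\rho_{P'}(Z')|\le b+\varepsilon .
\]
\end{lemma}

\begin{proof}
Weak convergence of laws implies almost everywhere convergence of their quantile functions. Thus $\varrho$ is continuous, and hence uniformly continuous, on the compact space of laws on $[-K,K]$ with the L\'evy metric. This metric is at most $\dtv$, so we can choose $\eta$ such that $\dtv(\nu,\nu')\le2\eta$ implies $|\varrho(\nu)-\varrho(\nu')|\le\varepsilon$.

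Let $Y=Z$ where $|Z-Z'|\le b$, and $Y=Z'$ elsewhere. Then $\dtv(P\circ Z^{-1},P'\circ Y^{-1})\le2\eta$, so $|\rho_P(Z)-\rho_{P'}(Y)|\le\varepsilon$. Moreover, $|\rho_{P'}(Y)-\rho_{P'}(Z')|\le b$ by \eqref{eq:nonexp}.
\end{proof}

\subsection{Events that occur finitely often}

The second lemma is a weak form of L\'evy's conditional Borel--Cantelli lemma \cite[Section~12.15]{W}. It is also a special case of a result of Blackwell and Dubins \cite[Theorem~2]{BD}. This form has a direct proof.

\begin{lemma}\label{lem:levy}
Let $(\mathcal F_t)$ be a filtration and $E_t\in\mathcal F_t$. If almost surely (a.s.) only finitely many $E_t$ occur, then $q_t:=\PP(E_{t+1}\mid\mathcal F_t)\to0$ a.s.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and $n\ge1$, and let $\tau$ be the first $t\ge n$ with $q_t>\eta$. Since $\{\tau=t\}\in\mathcal F_t$,
\[
\eta\,\PP\Big(\limsup_t q_t>\eta\Big)\le\eta\,\PP(\tau<\infty)
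\le\sum_{t\ge n}\PP\big(\{\tau=t\}\cap E_{t+1}\big)
\le\PP\Big(\bigcup_{t>n}E_t\Big).
\]
The right-hand side tends to zero as $n\to\infty$.
\end{proof}

\section{The infinite-horizon BCR-SOC/MDP model}

The state space $\mathcal S$, the action space $\mathcal A$, the noise space $\Xi$ and the parameter space $\Theta$ are Borel subsets of Euclidean spaces. Action $a$ in state $s$ with noise $\xi$ costs $\mathcal C(s,a,\xi)$ and leads to the state $g(s,a,\xi)$, where $\mathcal C$ and $g$ are measurable. Each candidate noise distribution $P_\theta$ has a density $p(\cdot|\theta)$ with respect to a fixed $\sigma$-finite measure $\lambda$. An observation $\xi$ changes a belief $\mu$, which is a probability measure on $\Theta$, into
\[
\mu^\xi(d\theta):=\frac{p(\xi|\theta)\,\mu(d\theta)}{\int_\Theta p(\xi|\theta')\,\mu(d\theta')}.
\]
We set $\mu^\xi:=\mu$ if the denominator is zero or infinite. Given a prior $\mu_1$ and data $\xi_1,\xi_2,\dots$, the posteriors are $\mu_{t+1}:=\mu_t^{\xi_t}$. The DM has an inner risk measure $\rin$ and an outer risk measure $\rout$. The BCR $\rout_\mu\circ\rin_{P_\theta}(Z)$ is the value of $\rout_\mu$ at the function $\theta\mapsto\rin_{P_\theta}(Z)$.

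\begin{assumption}\label{ass:model}
(a) $|\mathcal C|\le\bar{\mathcal C}$ for a constant $\bar{\mathcal C}>0$, and the discount factor $\gamma$ lies in $(0,1)$.
(b) $\rin$ is continuous.
(c) $p(\xi|\theta)$ is continuous in $\theta$.
(d) The $\xi_t$ are i.i.d.\ with distribution $\Pc$, and $\mu_t(\Theta\setminus U)\to0$ a.s.\ for each open neighborhood $U$ of $\theta^c$.
(e) $\mathcal A$ is compact and $\mathcal C$ is continuous in $(s,a)$.
\end{assumption}

All of these conditions follow from Assumptions~1, 3 and~4 of \cite{MCX}. In particular, it is assumed there that the posterior mean $m_t$ tends to $\theta^c$ and the posterior variance to zero, which gives the concentration in (d) by Chebyshev's inequality. Condition (e) is needed only for the convergence of actions. By (c) and dominated convergence,
\begin{equation}\label{eq:scheffe}
\dtv(P_\theta,P_{\theta'})=\int_\Xi\big(p(\xi|\theta')-p(\xi|\theta)\big)^+\lambda(d\xi)\to0
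\quad\text{as }\theta\to\theta'.
\end{equation}
By Lemma~\ref{lem:risk}, $\theta\mapsto\rin_{P_\theta}(Z)$ is therefore continuous for bounded measurable $Z$, and the BCR is well defined.

\begin{assumption}\label{ass:outer}
For every $c\in\R$, $\rout(c\one_{(0,u)})\to0$ as $u\downarrow0$.
\end{assumption}

This holds for every continuous risk measure, such as the expectation, the average value-at-risk and the spectral risk measures. It also holds for the value-at-risk at any level in $(0,1)$. In \cite{MCX} it enters through Lemma~4, which asserts that $\rout_{\mu_t}(h)\to h(\theta^c)$ for bounded continuous $h$. Example~\ref{ex:outer} will show that the convergence theorem is false for \emph{every} outer risk measure that violates Assumption~\ref{ass:outer}.

The optimal value function $V^*$ is the solution of the Bellman equation
\begin{subequations}\label{eq:bellman}
\begin{align}
V^*(s,\mu)&=\inf_{a\in\mathcal A}Q^*(s,a,\mu),\\
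Q^*(s,a,\mu)&:=\rout_\mu\circ\rin_{P_\theta}\big[\mathcal C(s,a,\xi)+\gamma V^*(g(s,a,\xi),\mu^\xi)\big].
\end{align}
\end{subequations}
Here $\mu$ ranges over a set of beliefs that contains $\mu_1$ and the Dirac measure $\dc$ and is closed under updating. As in \cite[Definition~1]{MCX}, it is part of the model that the Bellman operator acts on the bounded measurable functions of $(s,\mu)$. By \eqref{eq:nonexp} this operator is a $\gamma$-contraction. Thus $V^*$ is unique, is the uniform limit of value iteration started at zero, and satisfies
\[
|V^*|\le K:=\bar{\mathcal C}/(1-\gamma).
\]
Updating leaves $\dc$ unchanged, so at $\mu=\dc$ we recover the true model:
\begin{equation}\label{eq:true}
Q^*(s,a,\dc)=\rin_{\Pc}\big[\mathcal C(s,a,\xi)+\gamma V^*(g(s,a,\xi),\dc)\big].
\end{equation}
We write $\mathcal A^*(s,\mu)$ for the set of minimizers of $Q^*(s,\cdot,\mu)$. An optimal policy is any selection $\pi^*(s,\mu)\in\mathcal A^*(s,\mu)$.

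\section{Asymptotic convergence}

\subsection{Convergence of optimal values and policies}

We can now prove \cite[Theorem~2]{MCX}, without its H\"older assumption.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:outer} be satisfied. Then, with probability one, the following statements are true as $t\to\infty$.
\begin{itemize}
\item[(i)] $\sup_{s\in\mathcal S}|V^*(s,\mu_t)-V^*(s,\dc)|\to0$.
\item[(ii)] For every optimal policy $\pi^*$ and every state $\bar s$ at which $Q^*(\bar s,\cdot,\dc)$ is lower semicontinuous,
\[
\operatorname{dist}\big(\pi^*(\bar s,\mu_t),\mathcal A^*(\bar s,\dc)\big)\to0 .
\]
In particular, $\pi^*(\bar s,\mu_t)\to\pi^*(\bar s,\dc)$ if the true optimal action is unique. The semicontinuity holds at every state when $g$ is continuous in $(s,a)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i). Put
\[
e(\mu):=\sup_{s}|V^*(s,\mu)-V^*(s,\dc)|,\qquad
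\Delta_t:=\sup_{s,a}|Q^*(s,a,\mu_t)-Q^*(s,a,\dc)|,
\]
so that $e(\mu_t)\le\Delta_t\le2K$. Let $\ell$ be the least constant such that $\limsup_t e(\mu_t)\le\ell$ a.s.\footnote{The supremum over $s$ of a Borel function of $(s,\xi_1,\dots,\xi_{t-1})$ is universally measurable \cite[Chapter~7]{BS}. We complete all probability measures and add the null sets to the filtration, so $e(\mu_t)$ is an adapted random variable and Fubini's theorem applies to it.} It suffices to show that
\begin{equation}\label{eq:key}
\limsup_{t\to\infty}\Delta_t\le\gamma\ell\quad\text{a.s.}
\end{equation}
Indeed, \eqref{eq:key} gives $\ell\le\gamma\ell$, hence $\ell=0$ and $\Delta_t\to0$ a.s.

Fix $\varepsilon>0$ and take $\eta$ from Lemma~\ref{lem:risk} for $\rin$. By \eqref{eq:scheffe}, $\dtv(P_\theta,\Pc)\le\eta$ for all $\theta$ in an open neighborhood $U$ of $\theta^c$. Almost surely only finitely many of the events $E_t:=\{e(\mu_t)>\ell+\varepsilon\}$ occur. Since $\xi_t$ is independent of $\mathcal F_t:=\sigma(\xi_1,\dots,\xi_{t-1})$, Lemma~\ref{lem:levy} gives
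\[
q_t:=\Pc\{\xi:\ e(\mu_t^\xi)>\ell+\varepsilon\}=\PP(E_{t+1}\mid\mathcal F_t)\to0\quad\text{a.s.}
\]

Given $(s,a)$, let $Z_t(\xi)$ be the expression in brackets in \eqref{eq:bellman} with $\mu=\mu_t$, and let $Z(\xi)$ be the one in \eqref{eq:true}. Both are bounded by $K$, and $|Z_t(\xi)-Z(\xi)|\le\gamma e(\mu_t^\xi)$. As soon as $q_t\le\eta$, we have for all $s$, $a$ and $\theta$
\begin{equation}\label{eq:inner}
\big|\rin_{P_\theta}(Z_t)-\rin_{\Pc}(Z)\big|\le\gamma(\ell+\varepsilon)+\varepsilon+2K\one_{\Theta\setminus U}(\theta).
\end{equation}
For $\theta\in U$ this is Lemma~\ref{lem:risk} with $b=\gamma(\ell+\varepsilon)$, and for $\theta\notin U$ it is trivial. The term $\rin_{\Pc}(Z)=Q^*(s,a,\dc)$ does not depend on $\theta$. Applying the monotone, translation invariant map $\rout_{\mu_t}$ to the upper and lower bounds in \eqref{eq:inner}, we obtain
\begin{equation}\label{eq:outer}
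\Delta_t\le\gamma(\ell+\varepsilon)+\varepsilon+\max_{c=\pm2K}\big|\rout_{\mu_t}(c\one_{\Theta\setminus U})\big|.
\end{equation}
Since $\mu_t(\Theta\setminus U)\to0$ a.s., the last term tends to zero a.s.\ by law invariance and Assumption~\ref{ass:outer}. Letting $t\to\infty$, and then $\varepsilon\downarrow0$ along a sequence, proves \eqref{eq:key}.

Part (ii). Work on the event $\{\Delta_t\to0\}$ and let $a_t:=\pi^*(\bar s,\mu_t)$. Then
\begin{equation}\label{eq:gap}
Q^*(\bar s,a_t,\dc)\le V^*(\bar s,\mu_t)+\Delta_t\le V^*(\bar s,\dc)+2\Delta_t .
\end{equation}
By lower semicontinuity, every cluster point of $(a_t)$ belongs to $\mathcal A^*(\bar s,\dc)$. The convergence follows because $\mathcal A$ is compact.

Finally, suppose that $g$ is continuous in $(s,a)$. For bounded continuous $W$, Lemma~\ref{lem:risk} shows that $\rin_{\Pc}[\mathcal C(s,a,\xi)+\gamma W(g(s,a,\xi))]$ is continuous in $(s,a)$, so its minimum over $\mathcal A$ is continuous in $s$. Hence the value iterates at $\dc$ are continuous, and so is their uniform limit $V^*(\cdot,\dc)$. Taking this limit as $W$ shows that $Q^*(\cdot,\cdot,\dc)$ is continuous.
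\end{proof}

\begin{remark}
The proof also covers two variants of the setting of \cite{MCX}.
\begin{itemize}
\item[(i)] Assumption~\ref{ass:outer} serves only to remove the last term of \eqref{eq:outer}. In a particular model it may be replaced by the property that $\rout_{\mu_t}(h)\to h(\theta^c)$ a.s.\ for each bounded continuous $h$. Indeed, $\pm2K\one_{\Theta\setminus U}$ lies between $-h$ and $h$ for such a function with $h(\theta^c)=0$.
\item[(ii)] The inner risk functional itself may vary with $\theta$, provided that it is continuous for $\theta=\theta^c$ and the H\"older assumption is retained. That assumption reads $|\rin_{P_\theta}(Z_t)-\rin_{\Pc}(Z_t)|\le L|\theta-\theta^c|^k$ near $\theta^c$, with constants $L,k>0$. Choose $U$ so that this bound is at most $\varepsilon$, and apply Lemma~\ref{lem:risk} with $P=P'=\Pc$. Then \eqref{eq:inner} holds with one more $\varepsilon$.
\end{itemize}
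\end{remark}

\subsection{The two regularity conditions cannot be omitted}

Neither Assumption~\ref{ass:outer} nor the semicontinuity in part (ii) appears in the statement of \cite[Theorem~2]{MCX}. The former was discussed in Section~3. The latter is used in the original proof when an accumulation point of nearly optimal actions is taken to be optimal.

In both examples below, $\Xi=\{0,1\}$, $\Theta=[0,1]$, $P_\theta(\xi=1)=\theta$, the prior is uniform and $\rin$ is the expectation. The beliefs are $\dc$ and the Beta distributions with integer parameters. The posterior variance tends to zero, the posterior mean is
\[
m_t=\frac{1+\xi_1+\dots+\xi_{t-1}}{t+1}\to\theta^c\quad\text{a.s.},
\]
and the H\"older condition holds with $L=2K$ and $k=1$. Both examples satisfy all the listed hypotheses of \cite[Theorem~2]{MCX}.

\begin{example}[The outer risk measure]\label{ex:outer}
Let $\rout$ be any risk measure that violates Assumption~\ref{ass:outer}, such as the essential supremum. By monotonicity, the limit $\kappa:=\lim_{u\downarrow0}\rout(c\one_{(0,u)})$ exists, and it is nonzero for some $c$. Take one state, one action, $\mathcal C=2c\xi$ and $\theta^c=0$. Then $V^*(s,\dc)=0$. Almost surely all observations are zero, so $\mu_t([1/2,1])=2^{-t}$. If $c>0$, then $V^*\ge0$, and hence for all $t$
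\[
V^*(s,\mu_t)\ge\rout_{\mu_t}(2c\theta)\ge\rout\big(c\one_{(0,2^{-t})}\big)\ge\kappa>0 .
\]
If $c<0$, all these inequalities are reversed. In either case the optimal values do not converge to the true one.
\end{example}

\begin{example}[Semicontinuity]\label{ex:lsc}
Let $\rout$ be the expectation, $\theta^c=1/2$ and $\mathcal S=\mathcal A=[0,1]$. Let $\phi$ exchange $0$ and $1/2$ and fix the other points of $[0,1]$. Set $\mathcal C(s,a,\xi)=s$ and $g(s,a,\xi)=(\phi(a)-\xi)^2$. As $g$ does not depend on $s$, \eqref{eq:bellman} shows that $V^*(s,\mu)-s$ depends only on $\mu$. If $\mu$ has mean $m$, then $Q^*(s,a,\mu)$ equals $\gamma(\phi(a)-m)^2$ plus terms free of $a$, so the unique optimal action is $\phi(m)$. In particular, $\mathcal A^*(s,\dc)=\{0\}$. For even $t$, however, $m_t\notin\{0,1/2\}$. Along these times $\pi^*(s,\mu_t)=m_t\to1/2$ a.s., so the optimal actions do not converge to the true one.
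\end{example}

Even without semicontinuity, \eqref{eq:gap} shows that the optimality gap of the action $\pi^*(s,\mu_t)$ in the true model tends to zero uniformly in $s$.

\section{Concluding remarks}

We have derived the asymptotic convergence of the BCR-SOC/MDP model from the single inequality $\ell\le\gamma\ell$. Theorem~\ref{thm:main} and Example~\ref{ex:outer} together show that an outer risk measure yields convergence of the optimal values in all models satisfying Assumption~\ref{ass:model} if and only if it satisfies Assumption~\ref{ass:outer}.

The proof does not use the form of Bayes' rule. It applies unchanged to any measurable update $(\mu,\xi)\mapsto\mu^\xi$ that fixes $\dc$ and satisfies Assumption~\ref{ass:model}(d). On the other hand, the argument is qualitative, and it does not address the rates for particular risk measures considered in \cite[Theorem~3]{MCX}. Obtaining rates by this method would require a modulus of continuity in Lemma~\ref{lem:risk} and a bound on the decay of $q_t$.

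\begin{thebibliography}{99}

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.

\bibitem{BD} D.~Blackwell and L.~Dubins, \emph{Merging of opinions with increasing information}, Ann. Math. Statist., 33 (1962), pp.~882--886.

\bibitem{GK} D.~K. Ganguly and J.~K\v{r}et\'insk\'y, \emph{Quantifying risk under evolving uncertainty: belief-dependent robustness for safe sequential decision making}, arXiv:2608.17574.

\bibitem{HHL} S.~Han, Y.~He and Y.~Liu, \emph{Robust Bayesian dynamic programming for on-policy risk-sensitive reinforcement learning}, arXiv:2512.24580.

\bibitem{HL} O.~Hern\'andez-Lerma, \emph{Adaptive Markov Control Processes}, Springer, 1989.

\bibitem{KSZ} V.~Kr\"atschmer, A.~Schied and H.~Z\"ahle, \emph{Comparative and qualitative robustness for law-invariant risk measures}, Finance Stoch., 18 (2014), pp.~271--295.

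\bibitem{LRZ} Y.~Lin, Y.~Ren and E.~Zhou, \emph{Bayesian risk Markov decision processes}, Advances in Neural Information Processing Systems, 35 (2022).

\bibitem{MCX} W.~Ma, Z.~Chen and H.~Xu, \emph{A Bayesian composite risk approach for stochastic optimal control and Markov decision processes}, arXiv:2412.16488.

\bibitem{MSZ} J.~Milz, A.~Shapiro and E.~Zhou, \emph{Stochastic optimal control with side information and Bayesian learning}, arXiv:2602.22047.

\bibitem{QWW} P.~Qian, Z.~Wang and Z.~Wen, \emph{A composite risk measure framework for decision making under uncertainty}, J. Oper. Res. Soc. China, 7 (2019), pp.~43--68.

\bibitem{SZLW} A.~Shapiro, E.~Zhou, Y.~Lin and Y.~Wang, \emph{Episodic Bayesian optimal control with unknown randomness distributions}, arXiv:2308.08478.

\bibitem{VW} Z.~Van Oosten and R.~Wang, \emph{A unified decision model for Bayesian ambiguity and non-affine statistics}, arXiv:2610.21111.

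\bibitem{W} D.~Williams, \emph{Probability with Martingales}, Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
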